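# The exact round complexity of parallel ADMM for quantile regression with combined regularizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel versions of the alternating direction method of multipliers (ADMM) are standard solvers for regularized quantile regression on distributed data, and every iteration costs one round of communication. Existing theory gives either a slow worst-case rate or an eventual linear rate whose constants depend on the sample. We determine the number of rounds for random data. For both the linearized and the consensus-based algorithm, with any convex regularizer and penalty parameter $\mu\ge1$, the iterates stay within $\varepsilon$ of the solution after
$$O\big(\mu\log(1/\varepsilon)+1/(\mu\varepsilon)\big)$$
rounds. The constant does not depend on the sample size $n$, the dimension $p$ or the number of machines $M$, provided that $\varepsilon\gtrsim Mp\log^3n/n$. For the elastic-net, the sparse group lasso and the sparse fused lasso, we prove a lower bound on the same data for every $\mu>0$, in the worst case over starting points. It matches up to the logarithm, and up to constants under a nondegeneracy condition. The statistical accuracy $\sqrt{p/n}$ then costs order $\sqrt{n/p}$ rounds when $\mu$ is of order one, and order $(n/p)^{1/4}\sqrt{\log(n/p)}$ rounds with the best $\mu$. No constant penalty parameter gives a linear rate that is uniform in $n$.

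## 1 Introduction

When a regression sample is spread over many machines, the cost of fitting a model is often measured by how many times the machines must communicate. We study this cost for regularized quantile regression,
$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}F(\beta),\qquad F(\beta)=\mathcal L(y-X\beta)+P(\beta),\qquad \mathcal L(r)=\frac1n\sum_{i=1}^n\rho_\tau(r_i).\tag{1.1}$$
Here $\rho_\tau(t)=t(\tau-1\{t<0\})$ with $0<\tau<1$, and $P$ is a convex regularizer. Both terms are nonsmooth, which makes ADMM a natural solver (Boyd et al., 2011; Yu, Lin and Wang, 2017; Gu et al., 2018).

Wu, Zhang and Cui (2023) developed a unified consensus-based ADMM for regression with combined regularizers. They describe its rate as linear, although their theorem gives the sublinear bound $O(1/k)$ on the squared step. They also report slower convergence as $M$ grows. Their work leaves three questions open. Is the convergence on massive data really linear? How should the penalty parameter be chosen? Must more machines mean more rounds?

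This paper answers these questions for the quantile loss and for the two parallel algorithms of Section 3. There are three main results.

1. **An upper bound.** For every convex regularizer, $O(\mu\log(1/\varepsilon)+1/(\mu\varepsilon))$ rounds give accuracy $\varepsilon$. For fixed $\mu$, the error of the last iterate is $O(1/k)$, its objective gap is $O(1/k^2)$, and the squared step is $O(1/k^3)$. These rates hold down to an error of order $Mp\log^3n/n$.
2. **A matching lower bound.** It holds on typical samples from every distribution that we consider, so it does not rely on a specially constructed instance.
3. **The optimal tuning.** The best penalty parameter is of order $(\varepsilon\log(1/\varepsilon))^{-1/2}$. With the consensus constraints weighted by the local sample size, the order of the round count does not depend on $M$ in the stated range.

Section 2 reviews the regularizers and the known rates. Section 3 describes the algorithms, Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

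**Notations.** We write $|\cdot|$ for the Euclidean norm on $\mathbb R^p$. On $\mathbb R^n$ we use $\langle a,b\rangle=n^{-1}\sum_ia_ib_i$ and its norm $\|\cdot\|$. The adjoint of $X$ is then $X^*=X^\top/n$, and $\hat\Sigma=X^*X$. Likewise, $a\in\partial\mathcal L(r)$ means that $a_i\in\partial\rho_\tau(r_i)\subset[\tau-1,\tau]$ for all $i$. The symbols $\mathbb E_n$ and $\mathbb P_n$ denote averages and proportions over the observations. Inside them, operations on $n$-vectors act coordinatewise. The positive constants $c,C$ may change from line to line, and $A\lesssim B$ means $A\le CB$.

## 2 Preliminaries and Literature Review

### 2.1 Combined regularizations

The elastic-net, the sparse group lasso and the sparse fused lasso are
$$\lambda_1\|\beta\|_1+\lambda_2|\beta|^2,\qquad \lambda_1\|\beta\|_1+\lambda_2\sum_g|\beta_g|,\qquad \lambda_1\|\beta\|_1+\lambda_2\sum_j|\beta_j-\beta_{j-1}|.$$
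All three have the form
$$P(\beta)=P_0(\beta)+\lambda|\beta|^2,\qquad \lambda\ge0,\tag{2.1}$$
where $P_0$ is closed, proper, convex and positively homogeneous. This form also allows weights and nonnegativity constraints.

The first two regularizers have closed-form proximal operators. For the third, one soft-thresholds the total variation proximal point (Friedman et al., 2007), which can be computed exactly in linear time (Johnson, 2013).

### 2.2 Existing convergence rates

For general convex problems, He and Yuan (2012a, 2015) proved $O(1/k)$ bounds for the ergodic gap and the squared step. Davis and Yin (2016) refined the latter to $o(1/k)$. Worst-case instances show that the exponent cannot be improved in general; see also Chen et al. (2026).

For piecewise linear-quadratic and related problems, ADMM converges linearly (Yang and Han, 2016; Yuan, Zeng and Zhang, 2020). The rate involves an error-bound constant of the given instance, and these results do not control it as $n$ grows. For random linear programs, Xiong (2025) obtained bounds for a restarted primal–dual method that are polynomial in the dimensions.

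Measuring convergence up to statistical precision follows Agarwal, Negahban and Wainwright (2012). The closest result for ADMM is that of Barber and Sidky (2020). Under restricted strong convexity, they bound the squared error of the averaged iterate by $O(1/k)$ plus a statistical term, and they apply this to quantile regression. Their setting includes $p>n$ and nonconvex penalties, which ours does not. Their bound requires order $\varepsilon^{-2}$ rounds. We obtain $\varepsilon^{-1}$ for the last iterate, and nearly $\varepsilon^{-1/2}$ after tuning.

Tan, Battey and Zhou (2022) noted that parallel ADMM needs many rounds in experiments, and proposed a smoothing method that needs only logarithmically many. Shen et al. (2023) showed that noise makes the quantile loss behave like a smooth loss, so that subgradient descent converges linearly up to the statistical error. Our Lemma 2 is a statement of the same kind. We show that ADMM with a constant penalty gains only a polynomial speedup from this effect.

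## 3 Parallel ADMM algorithms

Both algorithms use the constraint $X\beta+r=y$. Because our norms are normalized, $\mu$ corresponds to the penalty parameter $\mu/n$ in Wu, Zhang and Cui (2023).

### 3.1 The proximal algorithm

Fix a matrix $Q\succeq\hat\Sigma$, and write $|b|_S^2=b^\top Sb$.

**Algorithm 1.** For $k=1,2,\dots$,
$$\begin{aligned}
r^k&=\arg\min_r\ \mathcal L(r)-\langle d^{k-1},r\rangle+\tfrac\mu2\|X\beta^{k-1}+r-y\|^2,\\
d^k&=d^{k-1}-\mu(X\beta^{k-1}+r^k-y),\\
\beta^k&=\arg\min_\beta\ P(\beta)-\langle d^k,X\beta\rangle+\tfrac\mu2\|X\beta+r^k-y\|^2+\tfrac\mu2|\beta-\beta^{k-1}|^2_{Q-\hat\Sigma}.
\end{aligned}$$

For $Q=\hat\Sigma$ this is the classical ADMM, with the cycle starting at $r$. For a scalar $Q$ it is linearized ADMM, equivalently the method of Chambolle and Pock (2011). It runs in parallel with one $p$-vector per machine per round. For a given $Q$, its iterates do not depend on the partition (Wu, Jiang and Zhang, 2023). **We therefore set $M=1$ in all statements about Algorithm 1.**

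### 3.2 The consensus-based algorithm

Machine $m$ holds $N=n/M$ observations $(X_m,y_m)$ and a local coefficient $\beta_m$. For $\theta=(\beta_1,\dots,\beta_M)$, put
$$|\theta|^2=\frac1M\sum_m|\beta_m|^2,\qquad A\theta=(X_m\beta_m)_{m\le M},\qquad A^*d=(X_m^\top d_m/N)_{m\le M}.$$
We identify $\beta\in\mathbb R^p$ with $(\beta,\dots,\beta)$. Then $A\beta=X\beta$, and $X^*d$ is the mean of the blocks of $A^*d$. The augmented Lagrangian is
$$P(\beta)+\mathcal L(r)-\langle d,A\theta+r-y\rangle-\langle e,\theta-\beta\rangle+\tfrac\mu2\|A\theta+r-y\|^2+\tfrac\mu2|\theta-\beta|^2.\tag{3.1}$$

**Algorithm 2.** For $k=1,2,\dots$, minimize (3.1) over $(\beta,r)$ to get $(\beta^k,r^k)$, and then over $\theta$ to get $\theta^k$. Then set
$$d^k=d^{k-1}-\mu(A\theta^k+r^k-y),\qquad e^k=e^{k-1}-\mu(\theta^k-\beta^k).$$

This is the scheme of Yu, Lin and Wang (2017) and of Section 3.1.2 of Wu, Zhang and Cui (2023), with each consensus penalty weighted by $N$. The central machine evaluates the proximal operator of the whole regularizer, and all other updates are local.

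## 4 Convergence Analysis and Algorithm Complexity

Fix $R\ge1$ and a positive nonincreasing function $f_0$ on $[0,\infty)$. The observations are independent copies of $(x,y)$, where $y=x^\top\beta^*+\xi$.

* **(A1)** For every unit vector $v$, $\mathbb E(x^\top v)^2\ge1/R$ and $\mathbb E\exp\{(x^\top v)^2/R^2\}\le2$.
* **(A2)** The conditional density of $\xi$ satisfies $f_0(|t|)\le f(t\mid x)\le R$.
* **(A3)** $P$ is closed, proper and convex, and (1.1) has a solution with $|\hat\beta-\beta^*|\le R$. In Algorithm 1, $Q\preceq R\lambda_{\max}(\hat\Sigma)I_p$.

No moment of $\xi$ is required. **All constants depend only on $R$ and $f_0$.** Put
$$\omega=C_0\,\frac{Mp\log^2n}{n},$$
with $C_0$ large, and assume that $\omega\le c$. All results hold on one event of probability at least $1-1/n$, simultaneously for all $\tau,P,Q,\mu,\varepsilon$ and all starting points. In particular, $P$ may depend on the data, as it does in the local linear approximation of scad and mcp.

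A start is *admissible* if $|\beta^0-\hat\beta|\le R$ and $d^0\in[\tau-1,\tau]^n$. In Algorithm 2 we also take $\theta^0=\beta^0$ and $e^0=-A^*d^0$. The usual choice $d^0=0$ is allowed. A start is *warm* if, in addition, $d^0\in\partial\mathcal L(y-X\beta^0)$. Restarting from the solution for a nearby regularizer gives a start of this form.

Let $T(\mu,\varepsilon)$ be the least $k$ such that $|\beta^j-\hat\beta|\le\varepsilon$ for all $j\ge k$ and all admissible starts. Let $V_k$ be the squared step in the natural metric of the algorithm, defined in Appendix A.2. For Algorithm 2, it is $1/\mu$ times the squared $H$-norm step of He and Yuan (2015).

### 4.1 The convergence of Algorithms 1 and 2

**Theorem 1.** *Assume (A1)–(A3). Let $\mu\ge1$ and $C\omega\log n\le\varepsilon\le1/2$. For both algorithms, every admissible start and every*
$$k\ge C\Big(\mu\log\frac1\varepsilon+\frac1{\mu\varepsilon}\Big),$$
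*we have $|\beta^k-\hat\beta|\le\varepsilon$ and $V_k\le\varepsilon^3$. If $\mu\le\varepsilon^{-1/2}$, then also $F(\beta^k)-F(\hat\beta)\le\varepsilon^2$.*

**Remark 1.** The usual combination of an error bound with Fejér monotonicity would need order $(\mu+1/(\mu s))^2$ steps to make progress at accuracy $s$. Our proof removes the square. It compares the trajectory with its own time shifts at all dyadic lags. These comparisons show that few observations can keep moving their multipliers unless $V_k$ decreases.

### 4.2 A matching lower bound

Fix $\hat a\in\partial\mathcal L(y-X\hat\beta)$ such that $\hat\sigma:=X^*\hat a\in\partial P(\hat\beta)$. The following nondegeneracy condition is needed only for the logarithmic factor.

* **(N)** If $|\beta-\hat\beta|+\operatorname{dist}(\hat\sigma,\partial P(\beta))\le1/R$, then $\operatorname{dist}(\hat\sigma,\partial P(\beta))\le R|\beta-\hat\beta|$.

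**Theorem 2.** *Assume (A1)–(A3) and (2.1) with $\lambda\le R$. Suppose that $|\hat\beta|\ge1/R$ or $P_0=0$. For both algorithms, every $\mu>0$ and every $\varepsilon\in[\omega,c]$,*
$$T(\mu,\varepsilon)\ge c\Big(\mu+\frac1{\mu\varepsilon}\Big).$$
*If (N) also holds, then*
$$T(\mu,\varepsilon)\ge c\Big(\mu\log\frac1\varepsilon+\frac1{\mu\varepsilon}\Big).$$
*Both bounds are witnessed by warm starts.*

**Remark 2.** Condition (N) holds for unpenalized regression, and for ridge regression with $2\lambda\le R$. For the elastic-net and the sparse fused lasso, $\partial P_0$ takes finitely many values. Hence $\operatorname{dist}(\hat\sigma-2\lambda\hat\beta,\partial P_0(\beta))$ is either zero or at least some positive margin, and (N) holds with $R$ determined by $\lambda$ and that margin.

### 4.3 Analysis of algorithm complexity

Minimizing the two bounds over $\mu$ gives the following.

**Corollary 1.** *Under the assumptions of Theorem 2, including (N), let $C\omega\log n\le\varepsilon\le c$. Then*
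$$T(\mu,\varepsilon)\asymp\mu\log\frac1\varepsilon+\frac1{\mu\varepsilon}\quad(\mu\ge1),\qquad \inf_{\mu>0}T(\mu,\varepsilon)\asymp\sqrt{\frac{\log(1/\varepsilon)}{\varepsilon}}.$$
*The optimal order is attained at $\mu\asymp(\varepsilon\log(1/\varepsilon))^{-1/2}$. Without (N), the infimum is determined up to the factor $\sqrt{\log(1/\varepsilon)}$.*

The statistical accuracy $\varepsilon=\sqrt{p/n}$ is allowed when $M\le c\sqrt{n/p}/\log^3n$. It gives the following round counts.

| Penalty parameter | Order of the number of rounds |
|---|---|
| $\mu\ge1$ fixed | $\sqrt{n/p}$ |
| $\mu\asymp(n/p)^{1/4}/\sqrt{\log(n/p)}$ (optimal) | $(n/p)^{1/4}\sqrt{\log(n/p)}$ |

## 5 Conclusion and further research

On massive random samples, parallel ADMM for quantile regression converges polynomially over the statistically relevant range. It is much faster than the general theory predicts, and tuning the penalty parameter nearly takes a square root of the round count. No constant penalty parameter gives the logarithmic count of smoothing methods.

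Several cases remain open. The lower bound is a worst case over starting points, and the particular start $d^0=0$ may be faster for some distributions. We have not treated $p>n$ or unweighted consensus constraints. Nor have we treated the additional splitting of the regularizer used by Wu, Zhang and Cui (2023).

# Appendix

## A Proofs of Convergence Theorems

We repeatedly use the scalar identity
$$(a-a')\,r=|a-a'|\,|r|\qquad\text{for }a\in\partial\rho_\tau(r),\ a'\in[\tau-1,\tau].\tag{A.1}$$

### A.1 Properties of the sample

Let $\mathbb E_{(m)}$ denote the average over machine $m$.

**Lemma 1.** *With probability at least $1-1/n$, the following hold.*

*(E0) For all $m$, $cI\preceq X_m^\top X_m/N\preceq CI$.*

*(E1) For all $m$, all $\beta,\delta\in\mathbb R^p$, all $t,\alpha\ge0$ and all unit $v$,*
$$\mathbb E_{(m)}\big[(1+(x^\top v)^2)\,1\{|x^\top v|\ge\alpha,\ |y-x^\top\beta|\le t+|x^\top\delta|\}\big]\lesssim\frac{t+|\delta|}{1+\alpha}+\omega.$$

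*(E2) For $|\beta-\beta^*|\le2R$ and $\omega\le|\delta|\le1$, the set*
$$W(\beta,\delta)=\Big\{|x^\top\delta|\ge c|\delta|,\ \ 0<\frac{y-x^\top\beta}{x^\top\delta}\le\frac12\Big\}$$
*satisfies $\mathbb P_nW(\beta,\delta)\ge c|\delta|$.*

**Proof.** Property (E0) is the standard bound for sub-Gaussian matrices with $N\ge C(p+\log n)$ rows (Vershynin, 2018, Theorem 4.6.1).

The sets in (E1) and (E2) are Boolean combinations of a bounded number of half-spaces in $\mathbb R^{p+1}$. Their logarithmic shatter coefficients are therefore $O(p\log n)$. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) give, with probability $1-O(n^{-2})$,
$$\tfrac12\mathbb P(S)-Cp\log n/N\le\mathbb E_{(m)}1_S\le2\mathbb P(S)+Cp\log n/N\tag{A.2}$$
for all such sets $S$ and all $m$.

Next, apply Chernoff's bound, a $1/2$-net of the sphere and a union bound over subsets. With probability $1-O(n^{-2})$, this gives
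$$\sum_{i\in I}(x_i^\top v)^2\le C_1(p+|I|\log n)$$
for all $I$ and all unit $v$. Put $B^2=2C_1\log n$ and take $I=\{i:|x_i^\top v|>B\}$. The term $C_1|I|\log n$ is then at most half of the left side, so these observations contribute at most $2C_1p$.

For the other observations, write $(x^\top v)^2=\int_0^B2u\,1\{|x^\top v|\ge u\}\,du$ and apply (A.2). The left side of (E1) is thus at most twice its expectation plus $C\omega$. By (A1) and (A2), the expectation is at most
$$2R\,\mathbb E\Big[(1+(x^\top v)^2)\,\frac{1+|x^\top v|}{1+\alpha}\,(t+|x^\top\delta|)\Big]\lesssim\frac{t+|\delta|}{1+\alpha}.$$

For (E2), the Paley–Zygmund and Markov inequalities show that the event
$$\{c|\delta|\le|x^\top\delta|\le C|\delta|,\ \ |x^\top(\beta-\beta^*)|\le C\}$$
has probability at least $c$. On this event, membership in $W$ requires $\xi$ to lie in an interval of length at least $c|\delta|/2$ inside a fixed bounded set. Hence $\mathbb P(W)\ge c|\delta|$, and (A.2) applies. ∎

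The rest of the argument is deterministic. By (E0), $A$ is bounded and $|\cdot|_Q\asymp|\cdot|$. Averaging over machines shows that (E1) also holds for $\mathbb E_n$.

**Lemma 2.** *Let $\beta\in\mathbb R^p$, $q=y-X\beta$ and $\delta=\beta-\hat\beta$.*

*(i) $\mathbb P_n\{|y-A\theta|\le t\}\lesssim t+\omega$ for all $\theta\in\mathbb R^{Mp}$ and $t\ge0$.*

*(ii) $|X^*\psi|\le t^{-1}\mathbb E_n|q\psi|+C\sqrt t\,\|\psi\|$ for all $\psi\in\mathbb R^n$ and $t\ge\omega$.*

*(iii) If $|\delta|\ge\omega$ and $a'\in\partial\mathcal L(q)$, then $\delta^\top X^*(\hat a-a')\ge c|\delta|\min(|\delta|,1)$.*

*(iv) If $a\in\partial\mathcal L(r)$ and $\|r-q\|^2\le s^3$ with $s\ge\omega$, then*
$$\|a-\hat a\|^2+|A^*(a-\hat a)|\lesssim s+|\delta|,\qquad \delta^\top X^*(\hat a-a)\ge c|\delta|\min(|\delta|,1)-Cs|\delta|.$$

**Proof.** Part (i) is (E1), applied on each machine.

For (ii), let $v$ be a unit vector. Then
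$$|x^\top v||\psi|\le|q\psi|/t+|x^\top v||\psi|\,1\{|q|\le t|x^\top v|\}.$$
Apply Cauchy–Schwarz and (E1) to the last term.

For (iii), every term $x_i^\top\delta\,(\hat a_i-a_i')$ is nonnegative. On $W(\hat\beta,\delta/\max(1,|\delta|))$ the two residuals have opposite signs, so the term equals $|x_i^\top\delta|\ge c|\delta|$. Now use (E2).

For (iv), choose $a'\in\partial\mathcal L(q)$. The vectors $a$ and $a'$ agree outside $D=\{|q|\le|r-q|\}$. By (i), Markov's inequality and Cauchy–Schwarz,
$$\mathbb P_nD\le\mathbb P_n\{|q|\le s\}+s\lesssim s,\qquad \mathbb E_n|q|1_D\le\|r-q\|\sqrt{\mathbb P_nD}\lesssim s^2.$$
Part (ii) with $t=s$ gives $|X^*(a-a')|\lesssim s$. Together with (iii), this proves the second claim. When $|\delta|<\omega$, use $\delta^\top X^*(\hat a-a')\ge0$ instead of (iii).

The vectors $a'$ and $\hat a$ agree outside $\{|y-x^\top\hat\beta|\le|x^\top\delta|\}$. So (E1) gives the first claim with $X^*$ in place of $A^*$. The same argument applies on machine $m$ with $s_m^3=\max\{s^3,\mathbb E_{(m)}(r-q)^2\}$. Jensen's inequality gives $M^{-1}\sum_ms_m^2\lesssim s^2$, which proves the claim for $A^*$. ∎

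### A.2 The common structure of the two algorithms

We use the standard proximal point forms of the algorithms (He and Yuan, 2012b; Eckstein and Bertsekas, 1992). Each algorithm has a state $z^k$. The step from $z^k$ to $z^{k+1}$ produces $\beta^k$, $r^k$ and subgradients
$$\sigma^k\in\partial P(\beta^k),\qquad a^k\in\partial\mathcal L(r^k).$$
Write
$$q^k=y-X\beta^k,\quad \delta^k=\beta^k-\hat\beta,\quad u^k=(a^k-a^{k-1})/\mu,\quad V_k=\|z^{k+1}-z^k\|_H^2.$$

*Algorithm 1.* Put $a^k=d^k$, $z(\beta,a)=(\beta,a/\mu)$, $z^k=z(\beta^{k-1},a^{k-1})$ and $\pi^k=0$. Define
$$H(b,\psi)=(Qb-X^*\psi,\ \psi-Xb),\qquad \|(b,\psi)\|_H^2=|b|^2_{Q-\hat\Sigma}+\|\psi-Xb\|^2.$$
The $\beta$-update gives $\sigma^k=X^*(a^k+\mu u^k)-\mu Q(\beta^k-\beta^{k-1})$. Hence
$$H(z^k-z^{k+1})=\big((\sigma^k-X^*a^k)/\mu,\ r^k-q^k\big).\tag{A.3}$$

*Algorithm 2.* Work in $\mathbb R^{Mp}\times\mathbb R^n$, and let $\|\cdot\|_H$ be the product norm. Put $\varphi(\theta,r)=P(\beta)+\mathcal L(r)$ if $\theta=(\beta,\dots,\beta)$, and $\varphi=\infty$ otherwise. The affine set $\mathcal A=\{(\theta,y-A\theta)\}$ has tangent space $\mathcal T$ and normal space $\mathcal N=\{(A^*d,d)\}$. Denote the orthogonal projections onto these spaces by $\Pi_{\mathcal T}$ and $\Pi_{\mathcal N}$. Put
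$$z^k=(\theta^{k-1},y-A\theta^{k-1})+(-e^{k-1},d^{k-1})/\mu,\qquad z(\beta,a)=(\beta,y-X\beta)+(A^*a,a)/\mu.$$
Then $\zeta^k=(\beta^k,r^k)$ is the proximal point of $\varphi/\mu$ at $z^k$. So
$$g^k=(\tilde\sigma^k,a^k):=\mu(z^k-\zeta^k)\in\partial\varphi(\zeta^k).$$
Let $\sigma^k$ be the mean of the blocks of $\tilde\sigma^k$, and put $\pi^k=(\tilde\sigma^k-\tilde\sigma^{k-1})/\mu$. With $\hat\zeta=(\hat\beta,y-X\hat\beta)$, put
$$\nu^k=\Pi_{\mathcal N}(\zeta^k-\hat\zeta),\qquad \gamma^k=\Pi_{\mathcal T}g^k/\mu.$$
By induction $(-e^k,d^k)\in\mathcal N$. Indeed, the $\theta$-update projects $\zeta^k$ onto $\mathcal A$, and the multiplier update then subtracts $\mu\nu^k$. This gives the first relation below. Projecting that relation at index $k-1$ gives the other two for $k\ge2$:
$$z^k-z^{k+1}=\gamma^k+\nu^k,\qquad \Pi_{\mathcal T}(\zeta^k-\zeta^{k-1})=-\gamma^k,\qquad (\pi^k,u^k)=-\nu^k+\gamma^k-\gamma^{k-1}.\tag{A.4}$$

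For both algorithms, $z^1=z(\beta^0,d^0)$, the state $\hat z=z(\hat\beta,\hat a)$ is fixed, and
$$\|z(\beta,a)-z(\beta',a')\|_H\lesssim|\beta-\beta'|+\|a-a'\|/\mu.\tag{A.5}$$

A *run* is any orbit of the state map, so a time shift of a run is a run. The *constant sequence* of a pair $(\beta',a')$ has $z=z(\beta',a')$, $\sigma=X^*a'$ and $r=y-X\beta'$. It need not be a run.

**Proposition 1.** *Let $\Delta$ denote the difference between two runs.*

*(a) We have*
$$\|\Delta z^k\|_H^2-\|\Delta z^{k+1}\|_H^2=\|\Delta z^k-\Delta z^{k+1}\|_H^2+\tfrac2\mu\big((\Delta\beta^k)^\top\Delta\sigma^k+\langle\Delta a^k,\Delta r^k\rangle\big).$$
*This also holds if one run is replaced by a constant sequence. In particular, $V_k$ and $\|z^k-\hat z\|_H$ are nonincreasing, and $V_k\le\|z^k-\hat z\|_H^2$.*

*(b) $|\Delta\beta^k|+\|\Delta a^k\|/\mu\lesssim\|\Delta z^k\|_H$. The bound on $\Delta a^k$ also holds against a constant sequence with $a'\in\partial\mathcal L(y-X\beta')$.*

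*(c) The pair $((\sigma^k-X^*a^k)/\mu,\ r^k-q^k)$ is a fixed linear function of $z^k-z^{k+1}$, and this function is bounded by $C\|\cdot\|_H$. Moreover, $\|z^k-z(\beta^k,a^k)\|_H\lesssim\sqrt{V_k}$.*

*(d) For $k\ge2$, the vector $w^k:=r^k+u^k$ equals $y-X\beta^{k-1}$ in Algorithm 1 and $y-X\beta^k-A\pi^k$ in Algorithm 2.*

*(e) For $1\le j<l$,*
$$\sum_{k=j+1}^lV_k\lesssim\sum_{k=j+1}^l\big(\|u^k\|^2+|\pi^k|^2\big)+\sqrt{V_j}\,\|z^j-\hat z\|_H.$$

*(f) If $d^0\in\partial\mathcal L(y-X\beta^0)$ and $\operatorname{dist}(X^*d^0,\partial P(\beta^0))\le t$, then $\sqrt{V_k}\lesssim t/\mu$ and $|\beta^k-\beta^0|\lesssim kt/\mu$.*

**Proof.** (a) For Algorithm 1, pair the difference of the two relations (A.3) with $2\Delta z^{k+1}$. For Algorithm 2, (A.4) gives
$$\Delta z^{k+1}=\Pi_{\mathcal T}\Delta\zeta^k+\Pi_{\mathcal N}\Delta g^k/\mu,\qquad \Delta z^k-\Delta z^{k+1}=\Pi_{\mathcal N}\Delta\zeta^k+\Pi_{\mathcal T}\Delta g^k/\mu.$$
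Add the squared norms. Only linear relations were used, and constant sequences satisfy them. For two runs, the last terms in (a) are nonnegative by monotonicity.

(b) In both algorithms, $\|\Delta r^k+\Delta a^k/\mu\|\le\|\Delta z^k\|_H$ and $\langle\Delta r^k,\Delta a^k\rangle\ge0$. This bounds $\Delta a^k$. In Algorithm 1, $|\Delta\beta^k|_Q\le\|\Delta z^{k+1}\|_H+\|\Delta a^k\|/\mu$. In Algorithm 2, firm nonexpansiveness gives
$$\|\Delta\zeta^k\|_H^2+\|\Delta g^k\|_H^2/\mu^2\le\|\Delta z^k\|_H^2.$$

(c), (d) For Algorithm 1, use (A.3) and the definitions. For Algorithm 2, apply the maps $(I,-A^*)$ and $(A,I)$ to $\gamma^k+\nu^k$. The results are $(\tilde\sigma^k-A^*a^k)/\mu$ and $r^k-q^k$. These are also the two components of $z^k-z(\beta^k,a^k)$, which proves (c). By (A.4), $\zeta^k+(\pi^k,u^k)\in\mathcal A$, which is (d).

(e) For Algorithm 1, put $\Phi_k=P(\beta^k)+\langle a^k,q^k\rangle-F(\hat\beta)$ and $b=\beta^k-\beta^{k-1}$. Convexity and (A.1) give
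$$\langle a^k-\hat a,q^k-r^k\rangle\le\Phi_k\le(\sigma^k-X^*a^k)^\top\delta^k,$$
$$(\Phi_k-\Phi_{k-1})/\mu\le-|b|_Q^2+\langle u^k,Xb\rangle+\|u^k\|^2+\langle u^k,r^k\rangle.$$
Apply (a) to the run and its shift by one. With (A.1), this gives $\langle u^k,r^k\rangle\le(V_{k-1}-V_k)/2$. Also $V_k\le2|b|_Q^2+2\|u^k\|^2$. Therefore
$$V_k\le4(\Phi_{k-1}-\Phi_k)/\mu+8\|u^k\|^2+2(V_{k-1}-V_k).$$

For Algorithm 2, put $\Phi_k=\varphi(\zeta^k)-\langle g^k,\nu^k\rangle-F(\hat\beta)$ and $\hat g=(A^*\hat a,\hat a)$. Convexity and (A.4) give
$$\langle\hat g-g^k,\nu^k\rangle\le\Phi_k\le\mu\langle\gamma^k,\zeta^k-\hat\zeta\rangle,$$
$$\mu\|\gamma^k\|_H^2=\langle g^k,\zeta^{k-1}-\zeta^k\rangle+\langle g^k,\nu^k-\nu^{k-1}\rangle\le\Phi_{k-1}-\Phi_k+\mu\langle\nu^k,\nu^{k-1}\rangle.$$
Here $V_k=\|\gamma^k\|_H^2+\|\nu^k\|_H^2$ and $\|\nu^k\|_H^2\le|\pi^k|^2+\|u^k\|^2$.

In both cases, (b), its proof and (c) give $|\Phi_k|\lesssim\mu\sqrt{V_k}\|z^k-\hat z\|_H$. Sum over $k$ and use the last sentence of (a).

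(f) In both algorithms $r^1=y-X\beta^0$, $a^1=d^0$ and $V_1\asymp|\beta^1-\beta^0|^2$. Apply (a) at $k=1$ against the constant sequence of $(\beta^0,d^0)$. Monotonicity of $\partial P$ gives $V_1\le t|\beta^1-\beta^0|/\mu$, so $\sqrt{V_1}\lesssim t/\mu$. By (b), each later step of $\beta$ has length at most $C\sqrt{V_1}$. ∎

### A.3 Proof of Theorem 1

Let $\mu\ge1$. By (A.5) and Proposition 1(a,b), the quantities $|\delta^k|$, $V_k$ and $\|z^k-\hat z\|_H$ are bounded by $C$. The main step is the following.

**Proposition 2.** *There are constants $C_2,C_3$ with the following property. If $s\ge C_2\omega\log n$ and $V_{k_0}\le s^3$, then $V_{k_0+K}\le s^3/8$ for some $K\le C_3K_0$, where $K_0=\mu+1/(\mu s)$.*

**Proof.** Let $\eta\in(0,1/2)$ be a small constant, chosen at the end. The implied constants below do not depend on $\eta$. Put $K=\lceil\eta^{-12}K_0\rceil$, and let $\operatorname{avg}$ denote the average over $k_0<k\le k_0+K$. We bound the right side of Proposition 1(e).

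**Step 1: pointwise bounds.** Let $k\ge k_0$. By Proposition 1(c), Lemma 2(iv) applies to $(\beta^k,r^k,a^k)$ with $Cs$ in place of $s$. Monotonicity of $\partial P$ gives
$$c|\delta^k|^2-Cs|\delta^k|\le(\delta^k)^\top X^*(\hat a-a^k)\le(\delta^k)^\top(\sigma^k-X^*a^k)\lesssim\mu s^{3/2}|\delta^k|.$$
Hence
$$|\delta^k|+\|a^k-\hat a\|^2+|A^*(a^k-\hat a)|\lesssim s+\mu s^{3/2}.\tag{A.6}$$
The number $K_0$ is at least each of $\mu$, $1/(\mu s)$ and $s^{-1/2}$. So (A.5) and Proposition 1(c) give
$$\|z^k-\hat z\|_H\lesssim K_0s^{3/2}.\tag{A.7}$$

**Step 2: the consensus error.** For Algorithm 2, (A.6) and Proposition 1(c) give
$$|\tilde\sigma^k-A^*\hat a|^2/\mu^2\lesssim s^2/\mu^2+s^3\le K_0s^3.$$
Apply Proposition 1(a) to the run and its shift by one. By (A.4), this gives $\sum_{k>k_0}|\pi^{k+1}-\pi^k|^2\lesssim s^3$.

The mean of $J$ consecutive $\pi^j$ telescopes. Comparing $\pi^k$ with this mean gives
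$$|\pi^k|^2\lesssim K_0s^3/J^2+J\sum_{j=k}^{k+J-1}|\pi^{j+1}-\pi^j|^2.$$
Take $J=\lceil(KK_0)^{1/4}\rceil$. Then
$$\frac1K\sum_{k=k_0+1}^{k_0+3K}|\pi^k|^2\lesssim s^3\sqrt{K_0/K}\le\eta s^3.\tag{A.8}$$
For Algorithm 1 this bound is trivial.

**Step 3: time shifts.** Apply Proposition 1(a) to the run and its shift by $l$. Since $\|z^{k_0+l}-z^{k_0}\|_H^2\le l^2s^3$, identity (A.1) gives
$$\sum_{j\ge k_0}\mathbb E_n\big[(|r^j|+|r^{j+l}|)\,|a^{j+l}-a^j|\big]\le\mu l^2s^3/2.\tag{A.9}$$
Let $\bar r_k^\ell,\bar u_k^\ell,\bar w_k^\ell$ be the means of $r^j,u^j,w^j$ over $k\le j<k+\ell$. Thus
$$\bar w_k^\ell=\bar r_k^\ell+\bar u_k^\ell,\qquad \bar u_k^\ell=\frac{a^{k+\ell-1}-a^{k-1}}{\mu\ell}.$$
In particular, every coordinate of $\bar u_k^\ell$ has size at most $1/(\mu\ell)$. Define, coordinatewise,
$$Z_k^\ell=|\bar u_k^\ell|\,\big(|\bar r_k^\ell|+|\bar r_{k+\ell}^\ell|\big).$$
The triangle inequality gives
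$$Z_k^\ell\le\frac1{\mu\ell^2}\sum_{j=k}^{k+2\ell-1}|r^j|\,\big(|a^j-a^{k-1}|+|a^j-a^{k+\ell-1}|\big).$$
There are $4\ell$ terms, each with lag at most $2\ell$. Summing over $k$ and using (A.9),
$$\operatorname{avg}\mathbb E_nZ_k^\ell\le8t_\ell^3,\qquad t_\ell:=s(\ell/K)^{1/3}.\tag{A.10}$$

**Step 4: few observations have a small $r^k$.** Put $\kappa_\ell=\operatorname{avg}\mathbb P_n\{|\bar r_k^\ell|\le t_\ell\}$.

Suppose that an observation has $|\bar r_k^\ell|\le t_\ell$ but $|\bar r_k^{2\ell}|>t_{2\ell}$. Then $|\bar r_{k+\ell}^\ell|>t_\ell$. Hence either $|\bar w_k^\ell|\le2t_\ell$ or $Z_k^\ell>t_\ell^2$. By Proposition 1(d), $\bar w_k^\ell$ has the form $y-A\theta$. Lemma 2(i), Markov's inequality and (A.10) give
$$\kappa_\ell\le\kappa_{2\ell}+C(t_\ell+\omega).$$

Let $L$ be the least power of two with $L\ge\max\{1,\eta^{-3}/(\mu s)\}$. Then $t_L\lesssim\eta^3s$ and $|\bar u_k^L|\le\eta^3s$. So Lemma 2(i) gives $\kappa_L\lesssim\eta^3s+\omega$. The numbers $t_\ell$ grow geometrically along powers of two. Summing,
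$$\kappa_1\lesssim\eta^3s+\omega\log(2L)\lesssim\eta^3s,\tag{A.11}$$
provided that $C_2$ is large in terms of $\eta$. Here we used $s\ge1/n$ to bound $L$.

**Step 5: slow multipliers.** Coordinatewise,
$$(u^k)^2\,1\{|u^k|<s/\eta\}\le(s/\eta)^2\,1\{|r^k|\le t_1\}+(s/\eta)\,Z_k^1/t_1.$$
By (A.10) and (A.11), $\operatorname{avg}\mathbb E_n$ of the right side is at most $C\eta s^3$.

**Step 6: fast multipliers.** We prove the same bound for $(u^k)^2\,1\{|u^k|\ge s/\eta\}$. This quantity vanishes if $\mu s\ge4$, because $|u_i^k|\le1/\mu$. Otherwise, let $L_1$ be the power of two in $[4/(\mu s),8/(\mu s))$.

Split the $K$ indices into blocks of length $L_1$, with the last block possibly shorter. Consider the block starting at $k'+1$, and put $q^\circ=y-X\beta^{k'}$. For $k'<j<k'+2L_1$, Proposition 1(d) gives
$$w^j=q^\circ-\chi^j,\qquad \chi^j=Xb^j+A\pi^j,$$
where $b^j$ is $\beta^{j-1}-\beta^{k'}$ or $\beta^j-\beta^{k'}$. By Proposition 1(b) and (A.6),
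$$|b^j|\lesssim\min\{\sqrt s/\mu,\ s+\mu s^{3/2}\}\lesssim s.\tag{A.12}$$

Fix an observation. For $k$ in the block, put
$$G_k=\max_{1\le\ell\le L_1}\frac1\ell\sum_{j=k}^{k+\ell-1}|\chi^j|.$$
Suppose that $U:=|u^k|\ge s/\eta$. By (A.1), $|w^k|=|r^k|+U$. There are three cases.

* *Case 1: $|r^k|\ge U/4$.* Then $U^2\le4Z_k^1$.
* *Case 2: $|r^k|<U/4$ and $G_k\le U/8$.* Then $|\bar w_k^\ell|\ge3U/4$ for all $\ell\le L_1$. Since $|\bar u_k^{L_1}|\le s/4$, we have $|\bar r_k^{L_1}|\ge U/2$. So some power of two $\ell<L_1$ satisfies $|\bar r_k^\ell|<U/4\le|\bar r_k^{2\ell}|$. For this $\ell$, we have $|\bar r_{k+\ell}^\ell|\ge U/4$ and $|\bar u_k^\ell|\ge U/2$. Hence $U^2\le8Z_k^\ell$.
* *Case 3: $|r^k|<U/4$ and $G_k>U/8$.* Then $|q^\circ|\le5U/4+G_k\le11G_k$. With $\Lambda=\max\{|q^\circ|,s/\eta\}/11$, we get $U^2\le64G_k^2\,1\{G_k\ge\Lambda\}$.

By (A.10), summed over powers of two, Cases 1 and 2 contribute at most $Cs^3L_1/K\lesssim\eta s^3$.

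For Case 3 we use the maximal inequality of Hardy and Littlewood (1930): the one-sided maximal averages of a sequence have $\ell^2$ norm at most a constant times that of the sequence. If $G_k\ge\Lambda$, then $G_k$ is at most twice the maximal average of $|\chi^j|\,1\{|\chi^j|>\Lambda/2\}$. Therefore
$$\sum_kG_k^2\,1\{G_k\ge\Lambda\}\lesssim\sum_j\Big[(x^\top b^j)^2\,1\{|x^\top b^j|>\Lambda/4\}+(A\pi^j)^2\Big].$$
Apply (E1) with $\beta=\beta^{k'}$, $v=b^j/|b^j|$, $\alpha=s/(44\eta|b^j|)$, $\delta=44b^j$ and $t=0$. By (A.12), the first term in the bracket has sample mean at most
$$C|b^j|^2\big(\eta|b^j|^2/s+\omega\big)\lesssim\eta s^3.$$
Each $j$ occurs for at most two blocks, and $j\le k_0+3K$. So (A.8) controls the second term, and Case 3 also contributes at most $C\eta s^3$.

**Step 7: conclusion.** Steps 5 and 6 give $\operatorname{avg}\|u^k\|^2\lesssim\eta s^3$. By Proposition 1(e), (A.7) and (A.8),
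$$V_{k_0+K}\le\operatorname{avg}V_k\lesssim\eta s^3+K_0s^3/K\lesssim\eta s^3.$$
Choose $\eta$ small enough. ∎

We now finish the proof of Theorem 1. Put $s=c_1\varepsilon$, with $c_1$ a small constant. Apply Proposition 2 at the scales $2^is$, starting from a scale of order one and halving each time. After $C(\mu\log(1/\varepsilon)+1/(\mu\varepsilon))$ steps, we have $V_k\le s^3$.

Suppose first that $\mu\le s^{-1/2}$. Then (A.6) gives $|\delta^k|\lesssim s$. For $a'\in\partial\mathcal L(q^k)$, convexity, Proposition 1(c) and Lemma 2(iv) give
$$F(\beta^k)-F(\hat\beta)\le(\sigma^k-X^*a')^\top\delta^k\lesssim s^2.$$

Suppose now that $\mu>s^{-1/2}$, and put $E_k=\|z^k-\hat z\|_H^2$. By (A.5), Proposition 1(c) and Lemma 2(iv), we have $E_k\lesssim|\delta^k|^2+s^2$. Proposition 1(a) and Lemma 2(iv) give
$$E_k-E_{k+1}\ge\frac2\mu\Big[(\delta^k)^\top X^*(\hat a-a^k)+\langle a^k-\hat a,r^k-q^k\rangle\Big]\ge\frac{c|\delta^k|^2-Cs^2}{\mu}.$$
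Thus $E_{k+1}\le(1-c/\mu)E_k+Cs^2/\mu$. After $C\mu\log(1/\varepsilon)$ further steps, $|\delta^k|^2\lesssim E_k\lesssim s^2$.

Taking $c_1$ small proves the theorem. ∎

### A.4 Proof of Theorem 2

Put $v=-\hat\beta/|\hat\beta|$, or let $v$ be any unit vector if $P_0=0$. For $\omega\le h<1/R$, consider the warm start
$$\beta^0=\hat\beta+hv,\qquad r^0=y-X\beta^0,\qquad a^0=d^0\in\partial\mathcal L(r^0).$$
By homogeneity, $\sigma^0:=\hat\sigma+2\lambda hv\in\partial P(\beta^0)$. Lemma 2(iii,iv) gives
$$|\sigma^0-X^*a^0|\lesssim h,\qquad v^\top(\hat\sigma-X^*a^0)\ge ch.\tag{A.13}$$
Every subgradient of $P_0$ has inner product at most $P_0(\hat\beta)$ with $\hat\beta$, and subgradients at $\hat\beta$ attain equality. Hence
$$v^\top(\hat\sigma-\sigma^k)\le2\lambda|\delta^k|.\tag{A.14}$$
Write $T=T(\mu,\varepsilon)$, which we may assume to be finite.

In Steps 1–3 we take $h=\varepsilon/b^2$, where $b\in(0,1/2)$ is a small constant chosen at the end of Step 3. The implied constants do not depend on $b$. The upper bound on $\varepsilon$ is chosen afterwards, so $h$ is as small as needed.

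**Step 1: the term $\mu$.** Proposition 1(f) gives $h/2\le|\beta^T-\beta^0|\lesssim Th/\mu$. So $T\ge c\mu$.

If $\mu^2h>b^3$, then $1/(\mu\varepsilon)\le\mu/b^5$, and the first claim follows. In Steps 2 and 3 we therefore assume that $\mu^2h\le b^3$.

**Step 2: the accumulated displacement is small.** Put $S_k=\mu\sum_{j=1}^k(\beta^j-\beta^0)$. Sum Proposition 1(a) against the constant sequence of $(\beta^0,a^0)$. By (A.1), (A.13) and monotonicity of $\partial P$,
$$\mu^2\|z^{k+1}-z^1\|_H^2+2\mu\sum_{j=1}^k\mathbb E_n\big[(|r^j|+|r^0|)\,|a^j-a^0|\big]\lesssim h|S_k|.\tag{A.15}$$
We claim that
$$|S_k|\lesssim h+\sqrt{\mu kh}+\mu kh.\tag{A.16}$$

Put $\vartheta=S_k/(\mu k)$, and let $C_4$ be a large constant. If $|\vartheta|\le C_4h$, the claim is immediate. Otherwise put $W=W(\beta^0,\vartheta/\max(1,|\vartheta|))$. By (E2),
$$\kappa:=\mathbb P_nW\ge c\min(|\vartheta|,1)\ge cC_4h.$$
Summing Proposition 1(c) and using (A.15), we obtain
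$$XS_k-\mu kr^0=-\mu\sum_{j=1}^kr^j+D,\qquad \|D\|^2\lesssim h|S_k|.$$
On $W$, the left side has the sign of $r^0$ and size at least $c|S_k|/2$. Whenever $r^j$ has the sign opposite to that of $r^0$, we have $|a^j-a^0|=1$. So on $W$,
$$c|S_k|/2\le\mu\sum_{j=1}^k|r^j|\,|a^j-a^0|+|D|.$$
Multiply by $1_W$ and average. By (A.15),
$$\kappa|S_k|\lesssim h|S_k|+\sqrt{\kappa h|S_k|}.$$
For large $C_4$ the first term on the right can be absorbed, so $\kappa|S_k|\lesssim h$. This means that $|S_k|\lesssim h$ or $|S_k|^2\lesssim\mu kh$, which proves (A.16).

**Step 3: the term $1/(\mu\varepsilon)$.** Suppose that $T\le b^2/(\mu h)$. Put $K=\lceil b/(\mu h)\rceil$. Since $\mu h\le b$, we have $T\le K\le2b/(\mu h)$.

By (A.16), $|S_T|\lesssim b$. For $j\ge T$ we have $|\beta^j-\beta^0|\le2h$. Therefore $|S_k|\lesssim b$ for $T\le k\le2K$.

Let $\operatorname{avg}$ now denote the average over $K<k\le2K$. For these $k$, (A.15) and Proposition 1(b) give
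$$\|a^k-a^0\|^2\lesssim bh,\qquad \operatorname{avg}\mathbb E_n\big[|r^0|\,|a^k-a^0|\big]\lesssim\frac{bh}{\mu K}\le h^2.$$
Lemma 2(ii) with $t=b^{-1/3}h$ then yields
$$\operatorname{avg}|X^*(a^k-a^0)|\lesssim b^{1/3}h.$$
Telescoping Proposition 1(c) and using (A.15),
$$\big|\operatorname{avg}(\sigma^k-X^*a^k)\big|\lesssim\frac{\sqrt{bh}}K\le\frac{\mu h^{3/2}}{\sqrt b}\le bh.$$
Combine these two bounds with (A.13) and (A.14):
$$ch\le\operatorname{avg}\,v^\top\big[(\hat\sigma-\sigma^k)+(\sigma^k-X^*a^k)+X^*(a^k-a^0)\big]\lesssim b^2h+bh+b^{1/3}h.$$
This is impossible for small $b$. Hence $T>b^2/(\mu h)=b^4/(\mu\varepsilon)$, which proves the first claim.

**Step 4: the logarithm.** Assume (N). If $\mu<\varepsilon^{-1/3}$, then $\mu\log(1/\varepsilon)\lesssim1/(\mu\varepsilon)$, and nothing remains to prove.

Let $\mu\ge\varepsilon^{-1/3}$, and now take $h$ to be a small constant. By Proposition 1(a,b,f),
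$$\sqrt{V_k}\lesssim h/\mu,\qquad |\delta^k|\lesssim h+1/\mu.$$
Proposition 1(c) and Lemma 2(iv) then give $|\sigma^k-\hat\sigma|\lesssim h+\mu^{-2/3}+\omega$. For small $h$ and $\varepsilon$, condition (N) therefore applies at every $\beta^k$.

Fix $k\ge1$ and $a'\in\partial\mathcal L(q^k)$. By (N) and Lemma 2(iv),
$$\operatorname{dist}(X^*a',\partial P(\beta^k))\lesssim|\delta^k|+\omega.$$
Consider a second run, started at $(\beta^k,a')$. By (A.5) and Proposition 1(c), its initial state is within $C/\mu$ of $z^{k+1}$. So Proposition 1(a,b,f) gives
$$|\beta^{k+j}-\beta^k|\lesssim\frac{j(|\delta^k|+\omega)+1}{\mu}.$$
Take $J=\lfloor c\mu\rfloor$, with $c$ small. Then $|\delta^{k+J}|\ge|\delta^k|/2$ whenever $|\delta^k|\ge C\varepsilon^{1/3}$.

Since $|\delta^1|\ge h/2$, the error still exceeds $\varepsilon$ after $c\log(1/\varepsilon)$ such blocks. Thus $T\ge c\mu\log(1/\varepsilon)$, which completes the proof. ∎
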